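# A feasible method with sampled constraints for nonlinear constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex problems with $m$ inequality constraints and count evaluations of single functions together with their gradients. A randomized method with strictly feasible iterates is proposed. Each step solves one linear system and uses a sample of the constraints, and all constraints are evaluated only periodically. For continuously differentiable data and bounded runs, every accumulation point of the outer iterates is a Fritz John point, and a KKT point under the Mangasarian–Fromovitz condition. If the objective is bounded below, the gradients are bounded and Lipschitz near a level set, and the Mangasarian–Fromovitz condition holds uniformly, an $\varepsilon$-KKT point is found after an expected
$$O\big((m^{4/5}\varepsilon^{-2}+m\varepsilon^{-3/2})\ln^3(4m)\big)$$
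evaluations, in any dimension. Earlier bounds are of order $m\varepsilon^{-2}$. For $m\ge\varepsilon^{-3/2}$ and large dimension, every randomized method needs $\Omega(m\varepsilon^{-3/2})$ evaluations. Hence the method is optimal up to the logarithmic factor when $m\ge\varepsilon^{-5/2}$.

**Key words.** Nonlinear constrained optimization, Feasible method, Constraint sampling, Global convergence, Evaluation complexity

## 1. Introduction

Rosen's gradient projection method [2] is the origin of a large family of algorithms that keep their iterates feasible. Hu [1] gave one that needs a single projection matrix per iteration. Her main theorem [1, Theorem 2] states that all accumulation points are KKT points, provided that the data are continuously differentiable, the active gradients are linearly independent and the iterates are bounded. The experiments in [1] report the number of scalar constraint evaluations, but the theorem gives no bound on it.

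Linear independence can be weakened to the Mangasarian–Fromovitz condition (MFCQ), as in the method of Topkis and Veinott [3]. For Lipschitz gradients, approximate KKT points can be found in $O(\varepsilon^{-2})$ iterations [4], and also with feasible iterates [5,6]. Jiang et al. [6] obtain $O(\varepsilon^{-7/4})$ under linear independence and Lipschitz Hessians. These bounds count evaluations of all $m$ constraints together. To our knowledge, the best bound on scalar evaluations for Lipschitz gradients is therefore of order $m\varepsilon^{-2}$. The factor $\varepsilon^{-2}$ is necessary even without constraints [7], but this does not show that every constraint must be evaluated so often. For convex problems, savings are known [8,9,10].

In this paper, such savings are obtained for nonconvex problems, with strictly feasible iterates.

- Theorem 1 gives the conclusion of [1, Theorem 2] for the outer iterates of a new method, under MFCQ in place of linear independence. This is not new in kind. It shows that sampling costs nothing in global convergence.
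- Theorem 2 is the main result. For Lipschitz gradients and uniform MFCQ, it lowers $m\varepsilon^{-2}$ to $m^{4/5}\varepsilon^{-2}+m\varepsilon^{-3/2}$, up to a logarithmic factor.
- Theorem 3 shows that the term $m\varepsilon^{-3/2}$ is unavoidable on this class when $m\ge\varepsilon^{-3/2}$ and the dimension is large, even for infeasible methods.

The bounds concern evaluations, not arithmetic operations. The exact order for $m<\varepsilon^{-5/2}$ is left open.

The closest earlier work is that of Carmon, Jambulapati, Jin and Sidford [9,10] on minimizing the maximum of many convex functions. From it we take the idea of sampling with exponential weights computed from linearizations, and the idea of hiding each link of a hard instance in a random component. Our estimator is of the variance-reduced type [11]. The exponent $4/5$ also arises from linearized corrections in the work of Zhang and Xiao [12] on composite finite sums. The merit function is a smoothed form of Huard's method of centres [13]. The chain in Section 5 follows the pattern of [7], with a switch of the kind used in [14].

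## 2. Description of Algorithm

The problem under study is
$$\min\ f_0(x)\quad \text{s.t.}\quad f_j(x)\le 0,\ \ j\in I=\{1,\dots,m\}, \tag{1}$$
where $x\in R^n$ and $m\ge1$. Let $X$ be the feasible set, and write
$$I_0=\{0\}\cup I,\qquad g_j=\nabla f_j,\qquad \ell=\lceil\ln(4m)\rceil .$$
The Euclidean norm is $|\cdot|$ and the identity matrix is $E_n$. Sums over $j$ run over $I_0$ unless stated otherwise. An *evaluation* returns $f_j(x)$ and $g_j(x)$ for one index $j$ and one point $x$. A *full evaluation* does this for all $j\in I_0$.

A point $x\in X$ is a Fritz John point if there is $\lambda\ge0$ with $\sum_j\lambda_j=1$, $\sum_j\lambda_jg_j(x)=0$ and $\lambda_jf_j(x)=0$ for $j\in I$. MFCQ holds at $x$ if some vector $e$ satisfies $g_j(x)^Te<0$ for all active $j\in I$. In that case $\lambda_0>0$, so a Fritz John point is a KKT point. We call $x$ an *$\varepsilon$-KKT point* if, for some $\mu\ge0$,
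$$\max_{j\in I}f_j(x)\le\varepsilon,\qquad \Big|g_0(x)+\sum_{j\in I}\mu_jg_j(x)\Big|\le\varepsilon,\qquad \sum_{j\in I}\mu_j|f_j(x)|\le\varepsilon. \tag{2}$$

Two assumptions are used throughout.

$A_1$: A point $x^1$ with $f_j(x^1)<0$ for all $j\in I$ is given.

$A_2$: The functions $f_j$, $j\in I_0$, are continuously differentiable on $R^n$.

From a feasible point satisfying MFCQ, backtracking along $e$ produces a point as in $A_1$. We put $X_1=\{x\in X\mid f_0(x)\le f_0(x^1)+1\}$.

For $\delta>0$, define
$$c_\delta(x)=\sum_{j\in I}e^{f_j(x)/\delta},\qquad P_\delta(x)=f_0(x)-\delta\ln(1-c_\delta(x)),$$
with $P_\delta(x)=+\infty$ if $c_\delta(x)\ge1$.

The algorithm keeps a *base point* $y$, at which a full evaluation is available, and parameters $\eta,\delta,G$ with $0<\eta\le G$. For these we set
$$h=\frac{\delta}{16G},\qquad q=\Big\lfloor\min\{m^{1/5},(G/\eta)^{1/2}\}\Big\rfloor,\qquad B=q^4\ell, \tag{3}$$
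$$\varphi_0=f_0-P_\delta(y),\qquad \varphi_j=f_j\ (j\in I),\qquad F(x)=\delta\ln\sum_je^{\varphi_j(x)/\delta},$$
$$a_j=g_j(y),\qquad l_j(x)=\varphi_j(y)+a_j^T(x-y),\qquad r_j=\varphi_j-l_j .$$
Note that $F(y)=0$. At a trial point $z$, the weights
$$\pi_j=e^{l_j(z)/\delta}\Big/\sum_{i\in I_0}e^{l_i(z)/\delta} \tag{4}$$
are known without any evaluation. We draw indices $J_1,\dots,J_B$ independently from $\pi$ and compute
$$\hat u=\sum_j\pi_ja_j+\frac1B\sum_{b=1}^B\big(e^{r_{J_b}(z)/\delta}g_{J_b}(z)-a_{J_b}\big), \tag{5}$$
$$M=\frac\eta hE_n+\frac8\delta\sum_j\pi_ja_ja_j^T,\qquad d=-M^{-1}\hat u,\qquad \nu=\frac{d^TMd}{\eta h}. \tag{6}$$
The matrix $(\eta/h)M^{-1}$ replaces the projection matrix of [1]. It damps the components along heavily weighted gradients, and it exists whether or not these gradients are independent. The multiplier estimate is
$$\lambda_j=\frac{\tilde\lambda_j}{\sum_i\tilde\lambda_i},\qquad \tilde\lambda_j=\pi_j\big(e^{r_j(z)/\delta}+\tau_j\big),\qquad \tau_j=\frac{8a_j^Td}{\delta}, \tag{7}$$
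and it is tested by
$$\tilde\lambda>0,\qquad \Big|\sum_j\lambda_jg_j(z)\Big|\le3\eta,\qquad \sum_{j\in I}\lambda_j|f_j(z)|\le4\ell\delta. \tag{8}$$

**Algorithm S**

**Step 0:** Choose $0<\eta_1\le G$ and $\delta_1\in(0,1]$ with $c_{\delta_1}(x^1)\le\frac12$. Set $y=x^1$, $\eta=\eta_1$, $\delta=\delta_1$, $k=1$, and make a full evaluation at $y$.

**Step 1:** Replace $G$ by $\max\{G,\max_j|g_j(y)|\}$. Compute (3), and set $z^0=y$, $i=0$.

**Step 2:** Compute (4)–(6) at $z=z^i$, with a fresh sample.

**Step 3:** If $\nu\le1$, go to Step 4. Otherwise set $z^{i+1}=z^i+d/\sqrt\nu$ and increase $i$ by one. Then go to Step 2 if $i<q$, and to Step 4 if $i=q$.

**Step 4:** Make a full evaluation at $z=z^i$. If $P_\delta(z)\le P_\delta(y)-\frac12q\eta h$, set $y=z$ and go to Step 1.

**Step 5:** If $i<q$, $P_\delta(z)\le P_\delta(y)$ and (8) holds, set $x^{k+1}=y=z$, halve $\eta$ and $\delta$, increase $k$ by one and go to Step 1.

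**Step 6:** If $i\ge1$, make a full evaluation at $z^1$. If $i\ge1$ and $P_\delta(z^1)\le P_\delta(y)-\frac12\eta h$, set $y=z^1$. Otherwise halve $\delta$. Go to Step 1.

The points $x^k$ are the *outer iterates*. The point $x^{k+1}$ passes the test (8) with $\eta=\eta_k:=2^{1-k}\eta_1$. A *round* is one passage from Step 1 back to Step 1. Trial points that are not accepted may be infeasible.

## 3. Global Convergence of Algorithm

We begin with feasibility, then analyze a single round, and finally prove convergence.

**Lemma 1** (1) The value $P_\delta(y)$ never increases during the algorithm. All base points are strictly feasible and lie in $X_1$.

(2) If $\gamma\ge0$ and $F(x)\le-\gamma$, then $P_\delta(x)\le P_\delta(y)-\gamma$.

**Proof** (1) If $P_\delta(x)$ is finite, then $x$ is strictly feasible and $f_0(x)\le P_\delta(x)$. At such a point, halving $\delta$ decreases both $\delta$ and $-\ln(1-c_\delta(x))$. Every change of $y$ is subject to a test that prevents an increase of $P_\delta$. Finally, $P_{\delta_1}(x^1)\le f_0(x^1)+\delta_1\ln2\le f_0(x^1)+1$.

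(2) The hypothesis gives
$$e^{(f_0(x)-P_\delta(y)+\gamma)/\delta}\le1-e^{\gamma/\delta}c_\delta(x)\le1-c_\delta(x).$$
Taking logarithms proves the claim. ∎

Every step $s=d/\sqrt\nu$ satisfies $s^TMs=\eta h$. Hence $|s|\le h$, and all trial points of a round lie within distance $qh$ of $y$. Put $\omega=\eta/64$. We call a round *regular* if
$$|g_j(x)-g_j(x')|\le\omega\quad\text{whenever } j\in I_0,\ \ |x-y|\le qh,\ \ |x'-y|\le qh,\ \ |x-x'|\le h. \tag{9}$$
At a trial point $z$, let
$$w_j=\pi_je^{r_j(z)/\delta},\qquad \bar w=\sum_jw_j,\qquad p_j=\frac{w_j}{\bar w}=e^{(\varphi_j(z)-F(z))/\delta},\qquad u=\sum_jw_jg_j(z).$$
We call the estimate (5) *accurate* if $|\hat u-u|\le\eta/8$.

**Lemma 2** In a regular round, every trial point $z$ satisfies
$$|g_j(z)-a_j|\le q\omega,\qquad |r_j(z)|\le q^2\omega h\le\frac{\delta}{1024},\qquad 0.99\le e^{r_j(z)/\delta}\le1.01. \tag{10}$$
The estimate at $z^0$ is always accurate. Conditionally on the past, all estimates of the round are accurate with probability at least $\frac12$.

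**Proof** By (9), $|g_j-a_j|\le i\omega$ on the segment $[z^{i-1},z^i]$. Integrating along the segments gives $|r_j(z)|\le\sum_{i\le q}i\omega h\le q^2\omega h$. Since $q^2\eta\le G$ and $\delta=16Gh$, (10) follows.

Let $\zeta_j=e^{r_j(z)/\delta}g_j(z)-a_j$. Then $\sum_j\pi_j\zeta_j=u-\sum_j\pi_ja_j$, so $\hat u$ has conditional mean $u$. At $z^0$ all $\zeta_j$ vanish and $\hat u=u$. In general,
$$|\zeta_j|\le1.01\,q\omega+\frac{2|r_j(z)|}{\delta}G\le1.01\,q\omega+\frac{q^2\omega}8\le1.2\,q^2\omega .$$
Thus the centered samples have norm at most $c=q^2\eta/16$.

We use the following inequality of Pinelis [15, Theorem 3.5]. If $B$ independent random vectors in a Euclidean space have mean zero and norm at most $c$, then their average has norm at least $t$ with probability at most $2\exp(-Bt^2/(2c^2))$. With $t=\eta/8$, this bound equals $2e^{-2\ell}\le1/(2q)$. A round contains at most $q$ estimates, which completes the proof. ∎

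**Lemma 3** Suppose that the round is regular and that the estimate at $z=z^i$ is accurate.

(1) If $\nu>1$, then $F(z^{i+1})\le F(z^i)-\frac12\eta h$.

(2) If $\nu\le1$ and $-\frac12q\eta h\le F(z)\le0$, then (8) holds.

**Proof** (1) For $s=d/\sqrt\nu$, (6) gives
$$\hat u^Ts=-\sqrt\nu\,\eta h\le-\eta h,\qquad \frac1\delta\sum_j\pi_j(a_j^Ts)^2\le\frac{\eta h}8. \tag{11}$$
By (9), $\varphi_j(z+s)\le\varphi_j(z)+g_j(z)^Ts+\omega h$. Also $|g_j(z)^Ts|\le(G+q\omega)h\le\delta$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and $\ln(1+t)\le t$, we get
$$F(z+s)-F(z)\le\omega h+\delta\ln\sum_jp_je^{g_j(z)^Ts/\delta}\le\omega h+\frac1{\bar w}\Big[u^Ts+\frac1\delta\sum_jw_j(g_j(z)^Ts)^2\Big].$$
Accuracy and (11) give $u^Ts\le-\frac78\eta h$. From (10) and (11),
$$\frac1\delta\sum_jw_j(g_j(z)^Ts)^2\le1.01\Big[\frac{\eta h}4+\frac{2(q\omega h)^2}{\delta}\Big]\le0.26\,\eta h .$$
Since $\bar w\le1.01$, it follows that
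$$F(z+s)-F(z)\le\Big(\frac1{64}-\frac{0.615}{1.01}\Big)\eta h\le-\frac12\eta h .$$

(2) Now $d^TMd\le\eta h$. Therefore
$$|d|\le h,\qquad |\tau_j|\le\frac{8Gh}\delta=\frac12,\qquad \sum_j\pi_j\tau_j^2\le\frac{8\eta h}{\delta}=\frac{\eta}{2G}.$$
By (10), $0.49\,\pi_j\le\tilde\lambda_j\le1.51\,\pi_j$. In particular $\tilde\lambda>0$, $\sum_j\tilde\lambda_j\ge0.49$ and $\lambda_j\le4p_j$.

The equation $Md=-\hat u$ reads $\sum_j\pi_j\tau_ja_j=-\hat u-(\eta/h)d$. Hence
$$\sum_j\tilde\lambda_jg_j(z)=(u-\hat u)-\frac\eta hd+\sum_j\pi_j\tau_j(g_j(z)-a_j).$$
By the Cauchy–Schwarz inequality, the last sum has norm at most $q\omega\sqrt{\eta/(2G)}\le\omega$. So the whole expression has norm at most $1.15\,\eta$, and $|\sum_j\lambda_jg_j(z)|\le3\eta$.

Finally, $\varphi_j(z)=F(z)+\delta\ln p_j$ and $|F(z)|\le\frac12q\eta h\le\delta/32$. Thus
$$\sum_{j\in I}\lambda_j|f_j(z)|\le4\Big(|F(z)|+\delta\sum_jp_j\ln\frac1{p_j}\Big)\le4\delta\Big(\frac1{32}+\ln(m+1)\Big)\le4\ell\delta .\qquad∎$$

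**Lemma 4** A regular round never halves $\delta$ in Step 6. Conditionally on the past, it ends in Step 4 or Step 5 with probability at least $\frac12$.

**Proof** Suppose that all estimates of the round are accurate. By Lemma 3(1), the last trial point $z=z^i$ satisfies $F(z)\le-\frac12i\eta h$.

If $F(z)\le-\frac12q\eta h$, the round ends in Step 4 by Lemma 1(2). Otherwise $i<q$ and $\nu\le1$. Then Lemmas 1(2) and 3(2) show that the round ends in Step 4 or Step 5. Together with Lemma 2, this proves the second statement.

The estimate at $z^0$ is always accurate. If $\nu\le1$ there, the argument just given applies and Step 6 is not reached. If $\nu>1$ there, then $F(z^1)\le-\frac12\eta h$. By Lemma 1(2), Step 6, if reached, accepts $z^1$. ∎

The next assumption corresponds to the boundedness assumption of [1]. By Lemma 1, it holds whenever $X_1$ is bounded. It is needed only in Theorem 1.

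$A_3$: The sequence of base points is bounded.

**Theorem 1** Let $A_1$ and $A_2$ hold. In every run satisfying $A_3$, whatever the samples, Algorithm S generates an infinite sequence $\{x^k\}$ of strictly feasible points. Every accumulation point of $\{x^k\}$ is a Fritz John point of (1), and it is a KKT point if it satisfies MFCQ.

**Proof** By $A_2$ and $A_3$, the parameter $G$ stays below some $\bar G$, and all the balls in (9) lie in one compact set.

Suppose that only finitely many rounds end in Step 5. Then $\eta$ is eventually constant. If $\delta$ were halved infinitely often, then $h\to0$. By uniform continuity of the gradients, all late rounds would be regular, which contradicts Lemma 4. So $\delta$ is eventually constant as well. Every later round then lowers $P_\delta(y)$ by at least $\eta\delta/(32\bar G)$. This is impossible, because $P_\delta(y)\ge f_0(y)$ and the base points are bounded.

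Hence $\{x^k\}$ is infinite, and $\eta$ and $\delta$ tend to zero. Strict feasibility follows from Lemma 1.

Let a subsequence of $\{x^k\}$ converge to $x^*$. The corresponding vectors $\lambda$ lie in the unit simplex, so they converge along a further subsequence. Passing to the limit in (8) gives the Fritz John conditions at $x^*$. Under MFCQ these imply the KKT conditions. ∎

## 4. Lipschitz Continuous Gradients

We now count evaluations. Let $\Delta,G,L\ge1$ and $\sigma\in(0,1]$ be constants for which the following hold.

$A_4$: $f_j(x^1)\le-\sigma$ for $j\in I$. On $X_1$ we have $f_0\ge f_0(x^1)+1-\Delta$ and $|g_j|\le G$ for $j\in I_0$. Each $g_j$ is $L$-Lipschitz on every closed unit ball centered in $X_1$.

$A_5$: For each $x\in X_1$ there is a unit vector $e$ such that $g_j(x)^Te\le-\sigma$ for all $j\in I$ with $f_j(x)\ge-\sigma$.

By compactness, such constants exist if $A_1$ holds, $X_1$ is bounded, the gradients are locally Lipschitz and MFCQ holds on $X_1$. We start Algorithm S with this $G$ and with
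$$\theta=\min\Big\{1,\frac{G}{4L}\Big\},\qquad \eta_1=\frac\sigma\ell,\qquad \delta_1=\theta\eta_1. \tag{12}$$
This choice is admissible, since $c_{\delta_1}(x^1)\le me^{-\ell}\le\frac14$.

**Theorem 2** Let $A_1$, $A_2$ and $A_4$ hold, and use the parameters (12).

(1) For every $k\ge1$, the expected number of evaluations made until $x^{k+1}$ is produced is at most
$$C\,\Delta\max\{G,L\}\,\ell\,\big(m^{4/5}\eta_k^{-2}+mG^{-1/2}\eta_k^{-3/2}\big),$$
where $C$ is an absolute constant. No constraint qualification is needed for this bound.

(2) Let $A_5$ also hold, and let $0<\varepsilon\le\sigma/2$. Then Algorithm S produces a strictly feasible $\varepsilon$-KKT point and its multipliers after an expected number of evaluations at most
$$C'\big(m^{4/5}\varepsilon^{-2}+m\varepsilon^{-3/2}\big)\ln^3(4m),$$
where $C'$ depends only on $\Delta,G,L,\sigma$.

**Proof** (1) All base points lie in $X_1$, so $G$ never changes. As long as $\delta=\theta\eta$, we have
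$$qh\le\frac\theta{16}\sqrt{\frac\eta G}\le1,\qquad Lh=\frac{L\theta\eta}{16G}\le\frac\eta{64}.$$
The round is then regular, and by Lemma 4 it preserves the relation $\delta=\theta\eta$. By induction, all rounds are regular.

Consider the rounds with $\eta=\eta_k$. The value $P_\delta(y)$ never increases and stays in an interval of length $\Delta$. Hence at most
$$N_k=\frac{2\Delta}{q\eta_kh}=\frac{32\Delta G}{\theta q\eta_k^2}$$
of these rounds end in Step 4, and at most one ends in Step 5. Note that $N_k\ge1$. By Lemma 4, the expected number of these rounds is at most $2(N_k+1)\le4N_k$.

One round uses at most
$$qB+2(m+1)\le m\ell+4m\le3m\ell$$
evaluations. Here the full evaluation at a new base point is the one already made in Step 4 or Step 6. Moreover,
$$\frac1q\le2\Big(m^{-1/5}+\sqrt{\frac{\eta_k}{G}}\Big),\qquad \frac G\theta=\max\{G,4L\}.$$
So the expected cost of these rounds has the stated form. The bounds for $\eta_1,\dots,\eta_k$ grow geometrically, and Step 0 costs $m+1$ evaluations. Summing proves (1).

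(2) Let $k$ be the first index with $\eta_k\le\sigma\varepsilon/(16G\ell)$. Then $\eta_k\ge\sigma\varepsilon/(32G\ell)$, so (1) gives the stated cost.

At $x=x^{k+1}$, both residuals in (8) are at most
$$\xi=4\ell\eta_k\le\frac{\sigma\varepsilon}{4G}\le\frac{\sigma^2}{8G}.$$
Let $\kappa$ be the sum of the $\lambda_j$ over those $j\in I$ with $f_j(x)<-\sigma$. Then $\kappa\le\xi/\sigma$. With $e$ from $A_5$,
$$-\xi\le\sum_j\lambda_jg_j(x)^Te\le G(\lambda_0+\kappa)-\sigma(1-\lambda_0-\kappa).$$
Consequently
$$\lambda_0\ge\frac{\sigma-\xi}{2G}-\frac\xi\sigma\ge\frac{\sigma}{4G}.$$
The multipliers $\mu_j=\lambda_j/\lambda_0$ therefore satisfy (2). ∎

The saving is in evaluations only. Forming $M$ uses all stored gradients, and a direct implementation of (6) takes $O(mn^2+n^3)$ arithmetic operations per step.

## 5. Worst-case Examples

This section constructs problems on which the term $m\varepsilon^{-3/2}$ is necessary. An algorithm may be randomized, may choose each index and point adaptively, and may use infeasible points.

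**Theorem 3** There are absolute constants $c,\varepsilon_0,L_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-3/2}$. Then, in some dimension $n$, there is a finite family of problems (1) that satisfy $A_1,A_2,A_4,A_5$ with
$$(\Delta,G,L,\sigma)=(5,2,L_0,1).$$
For every algorithm making at most $cm\varepsilon^{-3/2}$ evaluations, the family contains a problem on which the algorithm returns an $\varepsilon$-KKT point with probability at most $\frac38$.

Throughout this section $\varepsilon$ is sufficiently small, and constants in $O(\cdot)$ are absolute. Put
$$\rho=\sqrt{6\varepsilon},\qquad R=1/\varepsilon,\qquad T=\lfloor\varepsilon^{-3/2}/1000\rfloor .$$

Let $\Gamma(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then
$$0\le\Gamma'\le\tfrac32,\qquad (\Gamma')^2\le12\Gamma,\qquad \Gamma'\ge1\ \text{ on }[\tfrac14,\tfrac34].$$
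Let $\Psi(0)=0$ and $\Psi'(s)=\min\{1,\max\{s,0\}\}$. Define the nondecreasing functions
$$\alpha(s)=\Gamma(s-2),\qquad \beta(s)=\Gamma\Big(\frac{s+4}8\Big),\qquad \chi(s)=\Gamma\Big(\frac{s-1}4\Big)-\Psi(-1-s).$$
The function $\chi$ vanishes on $[-1,1]$. Also $\chi'=1$ on $(-\infty,-2]$, $\chi'\ge\frac14$ on $[2,4]$, and $\beta'\ge\frac18$ on $[-2,2]$.

For $v\in R^T$, with the convention $v_0=5$, set $S(v)=\sum_{i=1}^T\chi(v_i)$ and
$$W_i(v)=2\Gamma(v_{i-1}-3)-\alpha(v_{i-1})\beta(v_i)-2\Gamma\Big(\sum_{l=i}^T\alpha(v_l)\Big),\qquad 1\le i\le T.$$

Split the coordinates of $x\in R^{TN}$ into $T$ blocks of size $N$, where $N$ is fixed later. A member of the family is specified by one coordinate $n_i$ in each block $i$ and by distinct indices $j_1,\dots,j_T\in I$. Put $v_i=x_{n_i}/\rho$ and
$$b_j(x)=-400\,\varepsilon\rho\,S(v)+\begin{cases}\rho^2W_i(v),&j=j_i,\\0,&j\notin\{j_1,\dots,j_T\},\end{cases}$$
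$$\psi_j(x)=\Big(1-\Gamma\Big(\frac{|x|-R-1}{R}\Big)\Big)b_j(x)+\Psi(|x|-R).$$
The problem, in the variables $(x,t)$ and with starting point $(0,2)$, is
$$\min\ t\quad\text{s.t.}\quad \psi_j(x)-t\le0,\ \ j\in I. \tag{13}$$

**Lemma 5** Problem (13) satisfies $A_1,A_2,A_4,A_5$ with $(\Delta,G,L,\sigma)=(5,2,L_0,1)$, where $L_0$ is an absolute constant. The first summand of $\psi_j$ has gradient of norm at most $\frac12$.

**Proof** The sum $A=\sum_{l\ge i}\alpha(v_l)$ satisfies $|\nabla A|^2\le12A$. Its Hessian is diagonal and bounded almost everywhere, and $\Gamma(A)$ is constant where $A\ge1$. Hence $\nabla W_i$ is bounded and Lipschitz, with absolute constants. Also $|\nabla S|\le\sqrt T$, and $\nabla S$ is $1$-Lipschitz.

It follows that $\nabla b_j$ is $O(1)$-Lipschitz and that
$$|\nabla b_j|=O(\rho+\varepsilon\sqrt T)=O(\varepsilon^{1/4}).$$
Since $|b_j(0)|\le2\rho^2$, we have $|b_j|=O(\varepsilon^{1/4}R)$ for $|x|\le3R$.

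The cutoff factor vanishes for $|x|\ge2R+1$, and its first and second derivatives are $O(1/R)$ and $O(1/R^2)$. So the first summand of $\psi_j$ has an $O(1)$-Lipschitz gradient of norm $O(\varepsilon^{1/4})\le\frac12$. The second summand has an $O(1)$-Lipschitz gradient of norm at most $1$. This gives $L_0$ and $G=2$.

Next, $S\le T$ and $W_i\ge-3$ give $b_j\ge-400\varepsilon\rho T-3\rho^2\ge-2$. Hence $t\ge-2$ on the feasible set, and we may take $\Delta=5$. The constraint values at $(0,2)$ are at most $-1$. Finally, $A_5$ holds with $e=(0,1)$. ∎

**Lemma 6** If $(x,t)$ is an $\varepsilon$-KKT point of (13), then $|x|<R+1$ and $v_T>2$.

**Proof** By (2), $\sum_{j\in I}\mu_j\ge\frac12$. Let $\lambda=\mu/\sum_{j\in I}\mu_j$. Then
$$\Big|\sum_{j\in I}\lambda_j\nabla\psi_j(x)\Big|\le2\varepsilon,\qquad \sum_{j\in I}\lambda_j\Big(\max_{i\in I}\psi_i(x)-\psi_j(x)\Big)\le3\varepsilon. \tag{14}$$
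If $|x|\ge R+1$, Lemma 5 shows that every $\psi_j$ has derivative at most $-\frac12$ along $-x/|x|$. This contradicts (14).

So $|x|<R+1$, and $\psi_j=b_j+\Psi(|\cdot|-R)$ near $x$. The derivative of the last term along a vector $e$ is at most $\varepsilon\max\{e^Tx,0\}$. Let $e^i$ be the unit vector of the coordinate $n_i$, and write $\partial_i=\partial/\partial v_i$. Observe that
$$v_i\le2\quad\Longrightarrow\quad \partial_iW_l=0\ \ (l\ne i),\qquad \partial_iW_i=-\alpha(v_{i-1})\beta'(v_i)\le0. \tag{15}$$

If some $v_i\le-2$, then by (15) every $\psi_j$ has derivative at most $-400\varepsilon$ along $e^i$. This contradicts (14), so all $v_i>-2$.

Suppose that $v_T\le2$. Let $k\in\{0,\dots,T-1\}$ be the largest index with $v_k>2$. Then $v_{k+1}\in(-2,2]$.

*Case 1: $v_k\le4$.* Here $k\ge1$. We have $\partial_kW_l\le0$ for $l\ne k+1$, and
$$\partial_kW_{k+1}\le2\Gamma'(v_k-3)\le3\alpha(v_k),\qquad \partial_{k+1}W_{k+1}\le-\tfrac18\alpha(v_k).$$
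Together with (15), this shows that every $W_l$ has nonpositive derivative along $e=e^k+24e^{k+1}$. Since $\chi'(v_k)\ge\frac14$ and $e^Tx\le52\rho$, every $\psi_j$ has derivative at most
$$-100\varepsilon+52\rho\varepsilon<-50\varepsilon$$
along $e$. As $|e|\le25$, this contradicts (14).

*Case 2: $v_k>4$.* Now $W_{k+1}=2-\beta(v_{k+1})\ge1$. For $l\le k$, the last term of $W_l$ equals $-2$, so $W_l\le0$. For $l\ge k+2$ we have $W_l=0$.

Thus $\psi_{j_{k+1}}(x)$ exceeds every other $\psi_j(x)$ by at least $\rho^2=6\varepsilon$. By (14), $\lambda_{j_{k+1}}\ge\frac12$. Using (15), we obtain
$$\sum_{j\in I}\lambda_j\nabla\psi_j(x)^Te^{k+1}\le-\frac\rho{16}+2\rho\varepsilon<-2\varepsilon,$$
which again contradicts (14). ∎

**Proof of Theorem 3** Choose the coordinates $n_i$ and the list $(j_1,\dots,j_T)$ independently and uniformly. Let the algorithm make at most $Q=mT/32$ evaluations. Evaluations of the objective carry no information.

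We run the algorithm against a simulated oracle with a counter $k$, initially $0$. When constraint $j$ is requested, the oracle first increases $k$ by one if $k<T$ and $j=j_{k+1}$. It then answers with the function obtained from $\psi_j(x)-t$ by replacing $v_l$ with $0$ for $l>k$, and by omitting the term $\rho^2W_i$ for $i>k$. The simulated history therefore does not involve $n_l$ until the counter reaches $l$.

The simulated answer equals the true one if $|x|>3R$, because the cutoff factor vanishes there. It also equals the true one if $|v_l|\le1$ for all $l>k$. Indeed, $\chi$, $\alpha$ and their derivatives vanish at these $v_l$, the functions $W_i$ with $i\ge k+2$ vanish near $v$, and $j\ne j_{k+1}$ after the counter has been updated.

Call the simulation *bad* if some requested point, or the output, has $|x|\le3R$ and $|v_l|>1$ for an index $l$ that the counter has not yet reached. A point with $|x|\le3R$ has at most $9R^2/\rho^2$ coordinates exceeding $\rho$ in absolute value. Hence
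$$\Pr(\text{bad})\le\frac{9(Q+1)TR^2}{\rho^2N}.$$
We fix $N$ so that this is at most $\frac18$. If the simulation is not bad, it coincides with the true run.

When the counter reaches $k<T$, the index $j_{k+1}$ is conditionally uniform among $m-k\ge m/2$ indices. Until it is requested, the answers do not depend on it. So the counter leaves $k$ within $m/16$ evaluations with conditional probability at most $\frac18$. The expected number of such short stages is at most $T/8$.

If the counter reaches $T$ within $Q$ evaluations, at least $T/2$ stages are short. By Markov's inequality, this has probability at most $\frac14$.

With probability at least $\frac58$, therefore, the simulation is not bad and the counter stays below $T$. The output then has $|x|>3R$ or $|v_T|\le1$. By Lemma 6, it is not an $\varepsilon$-KKT point. Averaging over the family gives a member on which the success probability is at most $\frac38$. Since $Q\ge cm\varepsilon^{-3/2}$ for an absolute $c>0$, Lemma 5 completes the proof. ∎

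**Corollary** Consider the problems of arbitrary dimension that satisfy $A_1,A_2,A_4,A_5$ with the constants of Theorem 3. Let $\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-5/2}$. The least worst-case expected number of evaluations needed to find an $\varepsilon$-KKT point is
$$\Omega(m\varepsilon^{-3/2})\qquad\text{and}\qquad O\big(m\varepsilon^{-3/2}\ln^3(4m)\big).$$
Algorithm S attains the upper bound with strictly feasible iterates.

**Proof** In this range $m^{4/5}\varepsilon^{-2}\le m\varepsilon^{-3/2}$, so the upper bound follows from Theorem 2. Suppose that an algorithm finds an $\varepsilon$-KKT point with expected cost at most $\frac c2m\varepsilon^{-3/2}$ on every problem. By Markov's inequality, it succeeds within $cm\varepsilon^{-3/2}$ evaluations with probability at least $\frac12$. This contradicts Theorem 3. ∎
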